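# The HV Misfit Has a Frequency-Independent Basin of Attraction in Full Waveform Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least-squares full-waveform inversion (FWI), the region from which descent methods reach the true model shrinks with the wavelength. Experiments suggest that the HV metric, a transport-based distance between signed signals, removes this *cycle skipping*, but its convexity theory stops at the Hessian at a perfect fit. We prove that the HV basin of attraction does not shrink. For the acoustic wave equation in a smooth medium, with finitely many parameters identifiable from travel times, the HV misfit is strongly convex on a ball whose radius is independent of the frequency. This holds for all hyperparameters and any number of distinct arrivals, including arrivals that have passed through caustics. Gradient descent converges at a frequency-independent linear rate, up to an error proportional to the noise. On infinite-dimensional classes of smooth media with a stable ray transform, every stationary point in a fixed neighborhood is closer to the true medium than any power of the wavelength. We also treat arbitrary square-integrable waveforms, for which a test at one scale excludes cycle skipping at all smaller scales. This gives a frequency-independent basin for reflections from a white-noise reflectivity.

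**Keywords:** full waveform inversion, HV metric, cycle skipping, multiple arrivals, convexity

**MSC Classification:** 35R30, 49N45, 65K10, 86A15

## 1 Introduction

Waveform inversion estimates a coefficient $m$ of a wave equation from recorded data $g$ by solving
$$\min_m\ \mathcal D(F(m),g),$$
where $F$ simulates the experiment and $\mathcal D$ is a misfit functional. The problem is so large that only local optimization is practical. A misfit is therefore judged by the size of the region from which descent reaches the true model. For the $L^2$ norm and data of frequency $\omega$, the initial model must predict arrival times to within about $1/\omega$. Otherwise the wrong oscillations are matched, which is known as cycle skipping [1].

Many remedies have been proposed, and the guarantees for them cover special situations. The Wasserstein distance is convex in translations and dilations of a probability density [2], which yields convexity for some structured velocity models with one arrival [3]. Graph-space transport [4] and registration-guided inversion [5] accept signed data and are supported mainly by experiments. Differential semblance is smooth uniformly in frequency [6] and has no spurious asymptotic stationary points in layered media [7]. Source extension is understood for a single trace in a homogeneous medium [8].

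The closest result for general smooth media is due to Symes [9]. He proved that the objective of adaptive waveform inversion tends to the travel-time misfit when each trace has one arrival. He also showed that this relation fails for multiple arrivals.

The HV metric belongs to the metamorphosis framework of Miller, Trouvé and Younes [10, 11] and was developed for signals by Han, Slepčev and Yang [12]. It has been applied to FWI in the frequency domain [13] and in the time domain [14]. In the latter work, Neumann and Yang computed its gradient and its Hessian at a perfect fit, and observed strong tolerance to poor initial models. A positive Hessian cannot by itself explain this observation, because the $L^2$ Hessian is positive too. What matters is how far from the true model the Hessian still describes the misfit.

We show that this distance does not depend on the frequency. For transmitted waves with any number of distinct arrivals, we obtain strong convexity on a fixed ball and linear convergence of gradient descent, with stability under arbitrary small $L^2$ noise (Theorem 5.1). Theorem 5.2 treats infinitely many unknowns. For waveforms with no separated arrivals and no regularity, Theorem 4.1 gives a criterion that excludes spurious stationary points. For pure time warps and small hyperparameters, it only requires that the warp be identifiable (Corollary 4.1). It also applies to dense random reflections (Theorem 5.3). To our knowledge, these are the first frequency-uniform guarantees for the HV misfit.

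The proofs have two ingredients. First, the squared HV distance is a minimum, over time warps, of one smooth function that does not depend on the signals. Second, a skipped cycle is a small warp that almost preserves the data. Composing this warp with itself produces a warp of fixed size that still almost preserves the data, and such warps are easy to exclude. The use of powers to magnify a small group element is borrowed from the theory of groups without small subgroups [15].

Section 2 recalls the forward problem and the metric. Section 3 derives a Lagrangian formula for the misfit and its gradient. Section 4 proves the frequency-independent estimates, and Section 5 applies them to seismic data. Section 6 discusses their scope.

## 2 Background

This section fixes notation and states the known results that we use.

### 2.1 Full-Waveform Inversion

Let $n\in\{2,3\}$. A *medium* is a positive function $m\in C^\infty(\mathbb R^n)$ that is constant outside a compact set. The true medium is $m_0$. The pressure solves
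$$m\,\partial_t^2U-\Delta U=S_\omega(t)\,\delta(x-x_s),\qquad U=0\ \text{ for }t<0,\qquad S_\omega(t)=\omega^{(4-n)/2}W(\omega t).\tag{2.1}$$
Here $\omega\ge1$, and the wavelet $W\in C_c^\infty(0,1)$ is real and nonzero, with $\int W=0$. The power of $\omega$ keeps the recorded energy of order one. The trace at a receiver $x_r\neq x_s$ is $F_\omega(m)=U(x_r,\cdot)$, restricted to $0\le t\le1$.

Rays are geodesics of the metric $m\,dx^2$, and their lengths are travel times. Consider the rays of $m_0$ from $x_s$ to $x_r$ with travel time at most $1$. We call $(x_s,x_r)$ *regular* if there is such a ray, none of them has conjugate endpoints, and their travel times are distinct and less than $1$. There are then finitely many, with times $\tau_1<\dots<\tau_N$. They depend smoothly on the medium and on the endpoints.

For every source, almost every receiver within travel time $1$ gives a regular pair. Indeed, conjugate points form a null set by Sard's theorem. Where two branches of the travel time agree, their gradients differ, since otherwise the rays would coincide. Equal times therefore occur only on hypersurfaces, as does the time $1$.

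Let $\mathcal S$ be a compact set of regular pairs with a finite measure $\pi$. If $\mathcal S$ is finite, $\pi$ is the counting measure. For observed traces $\tilde g$, the objective is
$$J_\omega(m)=\int_{\mathcal S}d_{\rm HV}^2\big(F_\omega(m),\tilde g\big)\,d\pi .\tag{2.2}$$
The data are *exact* if $\tilde g=F_\omega(m_0)$. The derivative of $\tau_j$ in the direction $h$ is the ray transform
$$\mathcal I_jh=\int_{\text{ray }j}\frac{h}{2\sqrt{m_0}}\,|dx|,\qquad\text{and we set}\qquad\|\mathcal Ih\|^2=\int_{\mathcal S}\sum_j|\mathcal I_jh|^2\,d\pi .$$

**Proposition 2.1 (geometric optics).** *Let $m_p$, $p\in\mathbb R^k$, be media that are smooth in $(p,x)$ and agree with $m_0$ outside a fixed compact set. Let $(x_s,x_r)$ be regular, and put $\nu=(n-3)/2$. For $p$ near $0$ and $|t|\le1$, the Green's function from $x_s$ to $x_r$ is*
$$\sum_{j=1}^N\operatorname{Re}\int_0^\infty e^{i\xi(t-\tau_j(p))}a_j(p,\xi)\,d\xi+\mathcal R(p,t).\tag{2.3}$$
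*The functions $\mathcal R$ and $a_j$ are smooth, $a_j=0$ for $\xi\le1$, and*
$$|\partial_p^\alpha\partial_\xi^la_j|\le C_{\alpha,l}\,\xi^{\nu-l},\qquad a_j(0,\xi)=c_j\xi^\nu+O(\xi^{\nu-1}),\qquad c_j\in\mathbb C\setminus\{0\}.$$
*These statements are locally uniform in the pair $(x_s,x_r)$.*

This is the classical Lax–Hörmander parametrix. The propagator is a sum of two elliptic Fourier integral operators associated with the ray flow [16, §5.1], [17, §29.1]. At nonconjugate endpoints its kernel is conormal to the surfaces $t=\tau_j$, and (2.3) is the standard form of such a distribution [17, §18.2]. The phase of $c_j$ records the caustics met by the ray. The parameter $p$ enters through the coefficients of the eikonal and transport equations, and the remainder solves a wave equation with data smooth in $(p,x,t)$. All terms are therefore smooth in $p$.

### 2.2 The HV Metric

A prime denotes $\partial_t$, and $\|\cdot\|$ is the norm of $L^2=L^2(0,1)$. Fix $\kappa,\varepsilon>0$ and $\lambda\ge0$. The space $V=H^2(0,1)\cap H_0^1(0,1)$ carries the norm
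$$\|v\|_V^2=\int_0^1\big(\kappa v^2+\lambda v'^2+\varepsilon v''^2\big)\,dt,$$
and embeds in $C^1[0,1]$. We write $\mathcal H=V\times L^2$. The HV metric is given by
$$d_{\rm HV}^2(f,g)=\inf\ \frac12\int_0^1\big(\|v_s\|_V^2+\|z_s\|^2\big)\,ds,\tag{2.4}$$
where the infimum runs over weak solutions of $\partial_sf_s+v_sf_s'=z_s$ with $f_0=f$ and $f_1=g$.

We use three facts from [12, Prop. 2.1, Thm. 2.6, Lemma 2.7]. The infimum is attained for all $f,g\in L^2$. If $\Phi_s$ is the flow of $v$, every admissible path satisfies
$$f_s\circ\Phi_s=f+\int_0^sz_\sigma\circ\Phi_\sigma\,d\sigma .\tag{2.5}$$
Finally, the distance $d_{{\rm HV},\delta}$ with hyperparameters $\delta(\kappa,\lambda,\varepsilon)$ satisfies
$$d_{{\rm HV},\delta}^2(f,g)=\delta\,d_{\rm HV}^2(\delta^{-1/2}f,\delta^{-1/2}g).\tag{2.6}$$
Thus the normalization in (2.1) amounts to choosing the hyperparameters in proportion to the recorded energy.

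A *warp* is a map $\psi_u(t)=t+u(t)$ with $u$ in the open set $\mathcal O=\{u\in V:\min(1+u')>0\}$. Note that $(v\circ\psi_u)''=(v''\circ\psi_u)\psi_u'^2+(v'\circ\psi_u)u''$. Hence there is $R_0>0$ such that $\|u\|_V\le R_0$ implies
$$\|u'\|_\infty\le\tfrac12,\qquad\|f\circ\psi_u\|\le2\|f\|,\qquad\|v\circ\psi_u\|_V\le2\|v\|_V\tag{2.7}$$
for all $f\in L^2$ and $v\in V$.

## 3 The Gradient of the HV Misfit in Lagrangian Form

The derivative of a trace with respect to the medium has size $\omega$ in $L^2$. In this section we rewrite the misfit so that this derivative never appears. Lagrangian descriptions of metamorphosis are standard [11, 18], and their smoothness goes back to Ebin and Marsden [19].

### 3.1 Separating the Signals from the Metric

For $u\in\mathcal O$, $\psi=\psi_u$ and $(\xi,\beta)\in\mathcal H$, let
$$Q_u(\xi,\beta)=\|\xi\circ\psi^{-1}\|_V^2+\|\beta\circ\psi^{-1}\|^2=\int_0^1\Big(\kappa\xi^2\psi'+\frac{\lambda\xi'^2}{\psi'}+\frac{\varepsilon}{\psi'}\Big[\Big(\frac{\xi'}{\psi'}\Big)'\Big]^2+\beta^2\psi'\Big)dt .$$
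Since $H^1(0,1)$ is a Banach algebra, $u\mapsto Q_u$ is a smooth map into the bounded quadratic forms on $\mathcal H$. Also $Q_0=\|\cdot\|_{\mathcal H}^2$.

For $w,u\in\mathcal O$ and $b\in L^2$, define
$$\mathcal E(w,u,b)=\inf\ \frac12\int_0^1Q_{\gamma(s)}\big(\dot\gamma(s),\dot a(s)\big)\,ds .\tag{3.1}$$
The infimum runs over $(\gamma,a)\in H^1(0,1;\mathcal H)$ with $\gamma(s)\in\mathcal O$, $\gamma(0)=w$, $\gamma(1)=u$ and $a(1)-a(0)=b$. The function $\mathcal E$ is determined by the hyperparameters alone.

**Lemma 3.1.** *For all $f,g\in L^2$ and every $w\in\mathcal O$,*
$$d_{\rm HV}^2(f,g)=\min_{u\in\mathcal O}\ \mathcal E\big(w,u,\,g\circ\psi_u-f\circ\psi_w\big).$$

*Proof.* Take a path in (3.1) with $b=g\circ\psi_u-f\circ\psi_w$. We may assume that $a(0)=f\circ\psi_w$. Put
$$(f_s,v_s,z_s)=\big(a(s),\dot\gamma(s),\dot a(s)\big)\circ\psi_{\gamma(s)}^{-1}.$$
For a test function $\varphi$, differentiate the identity $\int f_s\varphi\,dt=\int a\,(\varphi\circ\psi_\gamma)\,\psi_\gamma'\,dt$ in $s$. This shows that the triple is admissible in (2.4). It joins $f$ to $g$ and has the same action.

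Conversely, take a minimizer in (2.4) and define $\gamma$ by $\psi_{\gamma(s)}=\Phi_s\circ\psi_w$. Then
$$\log\psi_{\gamma(s)}'=\log\psi_w'+\int_0^sv_\sigma'\circ\psi_{\gamma(\sigma)}\,d\sigma .$$
The right side is bounded. It also lies in $H^1(0,1;H^1)$, because $(v'\circ\psi_\gamma)'=(v''\circ\psi_\gamma)\psi_\gamma'$ is square integrable. Hence $\gamma\in H^1(0,1;V)$, with values in $\mathcal O$. By (2.5), $a(s)=f_s\circ\psi_{\gamma(s)}$ satisfies $\dot a=z\circ\psi_\gamma$. This is a path in (3.1) with $u=\gamma(1)$ and the same action. ∎

We will use the following form of the implicit function theorem twice.

**Lemma 3.2.** *Let $x,y$ range over Hilbert spaces, and let $\Psi(x,y)$ be $C^3$ for $\|x\|,\|y\|<1/K$. Suppose that*
$$\Psi(0)=0,\qquad D\Psi(0)=0,\qquad\|D^2\Psi\|,\|D^3\Psi\|\le K,\qquad D_y^2\Psi(0)\succeq K^{-1}I .$$
*There are $r_1,r_2,C>0$, depending only on $K$, such that $j(x)=\min_{\|y\|\le r_2}\Psi(x,y)$ is $C^3$ for $\|x\|<r_1$, with derivatives bounded by $C$. Moreover, $j(0)=0$, $Dj(0)=0$, and*
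$$D^2j(0)[x,x]=\min_yD^2\Psi(0)[(x,y),(x,y)].$$

*Proof.* Choose $r_2$ so that $D_y^2\Psi\succeq(2K)^{-1}I$ for $\|x\|,\|y\|\le r_2$. The minimizer $y(x)$ then exists and is unique. From $\Psi(x,y(x))\le\Psi(x,0)$ and $\|D_y\Psi(x,0)\|\le K\|x\|$ we get $\|y(x)\|\le4K^2\|x\|$. Thus $y(x)$ is interior for small $x$.

By the implicit function theorem, $y(x)$ is $C^2$, with $Dy=-(D_y^2\Psi)^{-1}D_xD_y\Psi$. Its first two derivatives are bounded in terms of $K$. The claims follow by differentiating $Dj(x)=D_x\Psi(x,y(x))$. ∎

**Lemma 3.3.** *There is $r_0>0$ with the following properties.*

*(i) For $X=(w,u,b)$ in the ball $\|X\|<r_0$ of $V\times V\times L^2$, the function $\mathcal E$ is $C^3$ with bounded derivatives, and*
$$\mathcal E(X)=\tfrac12\|(u-w,b)\|_{\mathcal H}^2+O(\|X\|^3).$$

*(ii) If $\|w\|_V\le r_0$ and $\mathcal E(w,u,b)\le r_0^2$, then $\|(u-w,b)\|_{\mathcal H}^2\le4\,\mathcal E(w,u,b)$.*

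*Proof.* Choose $\varrho\le R_0$ so that, for $\|u\|_V\le\varrho$, we have $\frac12Q_0\le Q_u\le2Q_0$ and the first three derivatives of $Q$ are bounded. Consider a path with $\|\gamma(0)\|_V\le\varrho/2$ and action $\mathcal A<\varrho^2/16$. Up to its first exit from this ball,
$$\int\|(\dot\gamma,\dot a)\|_{\mathcal H}^2\,ds\le4\mathcal A<\varrho^2/4.\tag{3.2}$$
The path therefore never exits, and (3.2) holds on all of $[0,1]$. This proves (ii) for $r_0\le\varrho/5$.

For (i), write each path as $(w+s(u-w),\,sb)+y(s)$, where $y\in H_0^1(0,1;\mathcal H)$ is normed by $\|\dot y\|_{L^2}$. Since $H^1$ paths are continuous, the action $\Psi(X,y)$ is smooth near the origin. Its quadratic part is $\frac12\|(u-w,b)\|_{\mathcal H}^2+\frac12\|y\|^2$. For small $X$, (3.2) shows that every path with action at most $\Psi(X,0)$ has $\|y\|\le C\|X\|$. Hence $\mathcal E$ agrees near $0$ with the function $j$ of Lemma 3.2. ∎

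### 3.2 Registered Families and Their Gradients

Let $B_r$ be the ball of radius $r$ about the true parameter $p=0$ in $\mathbb R^k$, and let $M\geq1$. A family of signals $F:B_{1/M}\to L^2$ is *$M$-registered* if
$$F(p)\circ\psi_{w(p)}=A(p),\qquad w(0)=0,$$
where $w:B_{1/M}\to\mathcal O$ and $A:B_{1/M}\to L^2$ are $C^3$, with derivatives of orders $1,2,3$ bounded by $M$. The warp carries the changes in timing, and $A$ carries all other changes. No time derivative of the signal is involved. In Sections 3 and 4, constants depend only on $M$ and the hyperparameters unless stated otherwise.

Let $g=F(0)$, and let the observed trace satisfy $\|\tilde g-g\|\le\eta$. By Lemma 3.1,
$$J(p):=d_{\rm HV}^2(F(p),\tilde g)=\min_{u\in\mathcal O}\Psi(p,u),\qquad\Psi(p,u)=\mathcal E\big(w(p),u,\tilde g\circ\psi_u-A(p)\big).\tag{3.3}$$

For any minimizer $u$, we call $G=\nabla_p\Psi(p,u)$ *a gradient* of $J$ at $p$. The next lemma shows that it exists for small $p$ and $\eta$. The function $\Psi(\cdot,u)$ touches $J$ from above at $p$. Consequently $G=\nabla J(p)$ wherever $J$ is differentiable, and $G=0$ at every local minimum. We call $p$ *stationary* if some gradient vanishes. For a finite sum over traces, a gradient is a sum of gradients.

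Our estimates compare two elements of $\mathcal H$:
$$Lp=\big(Dw(0)p,\ DA(0)p\big),\qquad Y(u)=\big(u,\ g\circ\psi_u-g\big).$$

**Lemma 3.4.** *Let $\sigma=|p|+\eta$ be sufficiently small, and put $e=\sigma^3+\eta\sigma$. Every minimizer $u$ in (3.3) satisfies*
$$\|Y(u)\|_{\mathcal H}\le C\sigma,\qquad|G|\le C\sigma,\qquad G\cdot p=\langle Lp-Y(u),Lp\rangle_{\mathcal H}+O(e).\tag{3.4}$$
*Moreover, for every $\bar u$ with $\|Y(\bar u)\|_{\mathcal H}=O(\sigma)$,*
$$\|Lp-Y(u)\|_{\mathcal H}^2\le\|Lp-Y(\bar u)\|_{\mathcal H}^2+O(e).\tag{3.5}$$

*Proof.* Lemma 3.3(i) gives $\Psi(p,u)\le\Psi(p,0)\le C\sigma^2$. By Lemma 3.3(ii), both $\|u\|_V$ and $\|\tilde g\circ\psi_u-A(p)\|$ are $O(\sigma)$. By (2.7) and Taylor's formula,
$$\big(u-w(p),\ \tilde g\circ\psi_u-A(p)\big)=Y(u)-Lp+O(|p|^2+\eta).$$
This bounds $Y(u)$. Lemma 3.3(i) now gives
$$\Psi(p,u)=\tfrac12\|Lp-Y(u)\|_{\mathcal H}^2+O(e),\qquad G=L^*\big(Lp-Y(u)\big)+O(\sigma^2+\eta).$$
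The second formula proves (3.4). The first also holds for $\bar u$, which proves (3.5). ∎

We say that the misfit has a *basin with constants $(r,\mu,\Lambda)$* if, for all $|p|\le r$ and all data with noise at most $\eta\le r$ per trace, every gradient satisfies
$$G\cdot p\ge\mu|p|^2-\Lambda\eta^2,\qquad|G|\le\Lambda(|p|+\eta).\tag{3.6}$$
Every stationary point in the ball then has $|p|^2\le\Lambda\eta^2/\mu$. Conditions of this type are a standard route to linear convergence; see, for example, [20].

**Lemma 3.5.** *Assume (3.6) and $3\Lambda\eta^2/\mu\le r^2$. Put $\alpha=\mu/(2\Lambda^2)$. For $|p_0|\le r$ and any choice of gradients, the iterates $p_{l+1}=p_l-\alpha G_l$ satisfy $|p_l|\le r$ and*
$$|p_l|^2\le(1-\alpha\mu)^l|p_0|^2+3\Lambda\eta^2/\mu .\tag{3.7}$$

*Proof.* The case $\eta=0$ of (3.6) shows that $\mu\le\Lambda$. Expanding the square gives
$$|p_{l+1}|^2\le(1-\alpha\mu)|p_l|^2+\alpha\mu\cdot3\Lambda\eta^2/\mu .$$
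Both claims follow by induction. ∎

## 4 Properties of the Misfit Away from the True Model

By Lemma 3.4, computing the misfit amounts, to leading order, to projecting $Lp$ onto the set $\{Y(u)\}$. For oscillatory $g$, this set may return close to the origin each time a warp slips by one period. We now show that its behavior at one fixed scale controls all such returns.

### 4.1 Iterating a Warp

**Lemma 4.1.** *Let $g\in L^2$, $R\le R_0$ and $0<\varsigma=\|Y(u)\|_{\mathcal H}\le R/2$. Put $q=\lfloor R/(2\varsigma)\rfloor$, and write the $i$-fold composition of $\psi_u$ as $\psi_{u_i}$. Then $R/4\le q\varsigma\le R/2$, and*
$$\|Y(u_i)\|_{\mathcal H}\le2i\varsigma\le R\quad(i\le q),\qquad|u_q(t)-qu(t)|\le Cq\varsigma\max_{i<q}|u_i(t)| .$$

*Proof.* Both components of $Y$ telescope:
$$Y(u_i)=\sum_{l=0}^{i-1}Y(u)\circ\psi_{u_l}.$$
The first estimate follows by induction from (2.7). For the second, sum the bound $|u(t+u_l(t))-u(t)|\le\|u'\|_\infty|u_l(t)|$ over $l<q$. ∎

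### 4.2 Arbitrary Waveforms

Let $E\subset V$ be a finite-dimensional subspace with orthogonal projection $\Pi$. We call $g\in L^2$ *$(\theta,R)$-pinned along $E$* if
$$\|Y(u)\|_{\mathcal H}\le R\quad\Longrightarrow\quad\|\Pi u\|_V\le\theta R .\tag{4.1}$$
This condition only tests warps of size between $\theta R$ and $R$. Nevertheless, it controls all smaller ones.

**Proposition 4.1.** *Given $\theta>0$ and $E$, there is $R_1\in(0,R_0]$ with the following property. If $g$ is $(\theta,R)$-pinned along $E$ for some $R\le R_1$, then*
$$\|\Pi u\|_V\le5\theta\|Y(u)\|_{\mathcal H}\qquad\text{whenever }\|Y(u)\|_{\mathcal H}\le R/2 .$$

*Proof.* A bounded sequence in $V$ that tends to zero uniformly also tends to zero weakly. Since $\Pi$ has finite rank, there is $\epsilon>0$ such that $\|v\|_V\le3$ and $\|v\|_\infty\le\epsilon$ imply $\|\Pi v\|_V\le\theta$.

Let $u\ne0$. In the notation of Lemma 4.1, the function $v=(u_q-qu)/(q\varsigma)$ has $\|v\|_V\le3$ and $\|v\|_\infty\le CR$. Choose $R_1$ with $CR_1\le\epsilon$. Applying (4.1) to $u_q$, we obtain
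$$q\|\Pi u\|_V\le\theta R+\theta q\varsigma\le5\theta q\varsigma .\qquad∎$$

**Theorem 4.1.** *Fix $M$, $\mu>0$ and $E$. There are $\theta,R_1>0$ and, for each $R\le R_1$, constants $r,\Lambda>0$ with the following property. Let $F$ be an $M$-registered family such that $Dw(0)$ has range in $E$, and assume that*

*(a) $\|Dw(0)p\|_V^2-\|DA(0)p\|^2\ge2\mu|p|^2$ for all $p$;*

*(b) $g=F(0)$ is $(\theta,R)$-pinned along $E$.*

*Then the HV misfit has a basin with constants $(r,\mu,\Lambda)$.*

The constants do not depend on the norm, regularity or frequency content of $g$.

*Proof.* For $\theta$ to be chosen, take $R_1$ from Proposition 4.1. Let $u$ be a minimizer in (3.3), and write $Lp=(\xi,\beta)$ and $Y(u)=(u,b)$. For small $r$, (3.4) gives $\|Y(u)\|_{\mathcal H}\le R/2$. Since $\xi\in E$, Proposition 4.1 yields $|\langle u,\xi\rangle_V|\le C\theta\sigma^2$.

Now take $\bar u=0$ in (3.5). We obtain $\|\xi-u\|_V^2+\|\beta-b\|^2\le\|\xi\|_V^2+\|\beta\|^2+Ce$, and hence
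$$\|\beta-b\|^2\le\|\beta\|^2+C(\theta\sigma^2+e).$$
By (3.4),
$$\begin{aligned}G\cdot p&\ge\|\xi\|_V^2-\langle u,\xi\rangle_V-\tfrac12\|\beta-b\|^2-\tfrac12\|\beta\|^2-Ce\\&\ge2\mu|p|^2-C(\theta\sigma^2+\sigma^3+\eta\sigma),\end{aligned}$$
where $C$ does not depend on $\theta$ or $R$. Choose first $\theta$ and then $r$ small. Young's inequality, applied to $\eta\sigma$, gives (3.6). ∎

For pure warps, a qualitative form of identifiability is enough.

**Corollary 4.1.** *Let $\mathcal G\subset L^2$ be any set of signals such that*
$$g_i\in\mathcal G,\quad\|u_i\|_V\le R_0,\quad\|g_i\circ\psi_{u_i}-g_i\|\to0\qquad\Longrightarrow\qquad\|u_i\|_\infty\to0 .$$
*Let $w$ be a $C^3$ map into $V$ with $w(0)=0$ and $Dw(0)$ injective. There are $\delta_0,r>0$ such that, for all $\delta\le\delta_0$ and all $g\in\mathcal G$, the only stationary point in $B_r$ of*
$$p\mapsto d_{{\rm HV},\delta}^2\big(g\circ\psi_{w(p)}^{-1},\,g\big)$$
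*is $p=0$.*

*Proof.* By (2.6), we may keep the hyperparameters fixed and replace $g$ by $\delta^{-1/2}g$. The map $A$ is constant, so $M$ and $\mu$ do not depend on $g$ or $\delta$. Let $E$ be the range of $Dw(0)$, and take $R=R_1$. If (b) failed along a sequence $\delta_i\to0$, we would have
$$\|u_i\|_V\le R,\qquad\|g_i\circ\psi_{u_i}-g_i\|\le R\sqrt{\delta_i},\qquad\|\Pi u_i\|_V>\theta R .$$
The hypothesis forces $u_i\rightharpoonup0$, which contradicts the last inequality. ∎

**Remark 4.1.** The two conditions of Theorem 4.1 constrain the hyperparameters from opposite sides. Condition (a) requires the true warp to cost more than the accompanying change of waveform. Condition (b) requires a warp of size $R$ along $E$ to leave a mismatch comparable to its cost or larger.

### 4.3 Separated Arrivals

For signals made of separated pulses, we can drop condition (a) and obtain smoothness as well.

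Let $\omega\ge4M^2$. Let $\tau_1<\dots<\tau_N$ be at distance at least $1/M$ from each other and from $\{0,1\}$. Put
$$\rho(t)=\omega^{-1}+\min_j|t-\tau_j|,\qquad I_j=[\tau_j-M/\omega,\ \tau_j+M/\omega].$$
We call $g\in C^\infty[0,1]$ an *$(M,\omega)$-arrival train* if
$$\|\rho^lg^{(l)}\|\le M\quad(0\le l\le3),\qquad\|g\|_{L^2(I_j)}\ge1/M\quad(1\le j\le N).\tag{4.2}$$
The pulses may have different shapes, different signs and overlapping tails. We measure warps in the Hilbert norm
$$\|u\|_\omega^2=\|u\|_V^2+\omega^2\sum_ju(\tau_j)^2 .$$

**Proposition 4.2.** *Let $g$ be an $(M,\omega)$-arrival train. There are $c,C>0$, independent of $\omega$, such that:*

*(i) $\|u\|_\omega\le C\|Y(u)\|_{\mathcal H}$ whenever $\|Y(u)\|_{\mathcal H}\le c$;*

*(ii) $\|u\|_\omega\le C\|(u,ug')\|_{\mathcal H}$ for all $u\in V$;*

*(iii) on the ball $\|u\|_\omega\le c$, the first three derivatives of $Y:(V,\|\cdot\|_\omega)\to\mathcal H$ are bounded by $C$.*

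*Proof.* Since $|\rho'|\le1$ and $\rho\le2$, (4.2) gives
$$\sup\rho g^2\le\int_0^1\rho g^2+\int_0^1|(\rho g^2)'|\le5M^2 .$$
Fix $R\le\min\{R_0,1/(2M)\}$ so that $\|u\|_V\le R$ implies $\|u\|_\infty\le1/(4M)$. We first show that
$$\|Y(u)\|_{\mathcal H}\le R\quad\Longrightarrow\quad\omega|u(\tau_j)|\le2M+40M^5 .\tag{4.3}$$
Suppose that $D=\omega|u(\tau_j)|>2M$. For $t\in I_j$,
$$\frac{D-2M}{\omega}\le|\psi_u(t)-\tau_j|\le\frac1{2M},$$
so that $\rho(\psi_u(t))\ge(D-2M)/\omega$. It follows that
$$\frac1{4M^2}\le\big(\|g\|_{L^2(I_j)}-R\big)^2\le\|g\circ\psi_u\|_{L^2(I_j)}^2\le\frac{10M^3}{D-2M},$$
which proves (4.3).

Now let $0<\varsigma=\|Y(u)\|_{\mathcal H}\le R/2$. The bound (4.3) applies to all the iterates in Lemma 4.1. At $t=\tau_j$, that lemma gives $q|u(\tau_j)|\le C(1+q\varsigma)/\omega$. Since $1/q\le4\varsigma/R$, we obtain $\omega|u(\tau_j)|\le C\varsigma$. As $N\le M$, this proves (i). Applying (i) to $\epsilon u$ and letting $\epsilon\to0$ proves (ii).

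For (iii), expansion about the nearest $\tau_j$ shows that $|u|\le C\rho\|u\|_\omega$ for every $u\in V$. If $\|u\|_\omega$ is small, then $|u|\le\rho/2$, and hence $\rho\le2\rho\circ\psi_u$. The $l$-th derivative of $u\mapsto g\circ\psi_u$ in the directions $\xi_1,\dots,\xi_l$ is $(g^{(l)}\circ\psi_u)\,\xi_1\cdots\xi_l$. Its norm is at most
$$C\,\|(\rho^lg^{(l)})\circ\psi_u\|\prod_i\|\xi_i\|_\omega\le2CM\prod_i\|\xi_i\|_\omega .\qquad∎$$

Part (i) says that a warp with small $Y(u)$ moves each arrival by a small fraction of a period. We can now prove the main result of this section.

**Theorem 4.2.** *Let $F$ be $M$-registered, and let $g=F(0)$ be an $(M,\omega)$-arrival train. There are $r,c,C>0$, depending only on $M$ and the hyperparameters, such that the following hold.*

*(i) For exact data, $J$ is $C^3$ on $B_r$ with derivatives bounded by $C$. Moreover $DJ(0)=0$ and*
$$H(p):=D^2J(0)[p,p]=\min_{u\in V}\|Lp-(u,ug')\|_{\mathcal H}^2 .\tag{4.4}$$

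*(ii) For all $p$,*
$$H(p)\ge c\sum_j\big|(Dw(0)p)(\tau_j)\big|^2-C\omega^{-2}|p|^2 .$$

*(iii) For noisy data with $\sigma=|p|+\eta\le r$, every gradient satisfies*
$$G\cdot p\ge H(p)-C\big(\sigma^{5/2}+\eta^{1/2}\sigma^{3/2}\big).$$

*Proof.* We begin with (i). Regard $\Psi$ in (3.3) as a function on $\mathbb R^k\times(V,\|\cdot\|_\omega)$. By Lemma 3.3(i) and Proposition 4.2(iii), it is $C^3$ with uniformly bounded derivatives on a ball of fixed radius. Its value and first derivative vanish at the origin, where its Hessian is $\|Lp-(u,ug')\|_{\mathcal H}^2$. This is uniformly coercive in $u$ by Proposition 4.2(ii).

By Lemma 3.4 and Proposition 4.2(i), every global minimizer in (3.3) satisfies $\|u\|_\omega\le C|p|$. Hence $J$ agrees on a fixed ball with the function $j$ of Lemma 3.2. This proves (i).

For (ii), let $u_*$ be the minimizer in (4.4). Then $(u_*,u_*g')$ is the orthogonal projection of $Lp$ onto the closed subspace $\{(u,ug'):u\in V\}$. Proposition 4.2(ii) gives $\|u_*\|_\omega\le C|p|$. Therefore
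$$|(Dw(0)p)(\tau_j)|\le C\|Dw(0)p-u_*\|_V+|u_*(\tau_j)|\le C\sqrt{H(p)}+C|p|/\omega .$$

For (iii), let $u$ be a minimizer for the noisy data. The map $Y$ is defined by the exact trace $g$, so Lemma 3.4 and Proposition 4.2 still give $\|u\|_\omega\le C\sigma$ and $Y(u)=(u,ug')+O(\sigma^2)$. The same expansion holds for $u_*$. By (3.5) with $\bar u=u_*$ and the Pythagorean theorem,
$$\|(u,ug')-(u_*,u_*g')\|_{\mathcal H}^2\le Ce .$$
Since $\langle Lp-(u_*,u_*g'),Lp\rangle_{\mathcal H}=H(p)$, (3.4) gives $G\cdot p\ge H(p)-C\sigma\sqrt e$. ∎

**Remark 4.2.** Let $\vartheta=DA(0)p-g'\,Dw(0)p$ be the linearized change of the trace. The substitution $v=Dw(0)p-u$ turns (4.4) into
$$H(p)=\min_{v\in V}\big(\|v\|_V^2+\|\vartheta+vg'\|^2\big).$$
This is the variational form of the Hessian found in [14]. The new information is the bound on the third derivative over a fixed ball.

The Hessian also retains more than arrival times. On the set $T_j$ of times nearest to $\tau_j$, we have $|v-v(\tau_j)|\le C\rho\|v\|_V$. With (4.2), this gives
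$$H(p)\ge c\sum_j\min_{a\in\mathbb R}\|\vartheta+ag'\|_{L^2(T_j)}^2 .$$
Apart from shifts of the individual arrivals, every change of waveform is thus detected at full $L^2$ strength, up to a constant.

## 5 Application to Seismic Inversion

We first apply Theorem 4.2 to the exact solution of (2.1), and then apply Theorem 4.1 to a model of dense reflections. Constants may now depend on the media, the wavelet and the acquisition, but never on $\omega$.

### 5.1 Transmitted Waves with Multiple Arrivals

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$. Take its support so small that, for every pair in $\mathcal S$, the functions $\chi(\cdot-\tau_j)$ have disjoint supports in $(0,1)$. For a family $m_p$ as in Proposition 2.1, set
$$w(p)=\sum_j\big(\tau_j(p)-\tau_j\big)\,\chi(\cdot-\tau_j).\tag{5.1}$$

**Lemma 5.1.** *There are $M$ and $\omega_0$ such that, for every pair in $\mathcal S$:*

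*(i) the family $F_\omega(m_p)$ is $M$-registered by (5.1) for all $\omega\ge1$;*

*(ii) $g=F_\omega(m_0)$ is an $(M,\omega)$-arrival train for all $\omega\ge\omega_0$.*

*Proof.* By compactness, it suffices to obtain bounds that are locally uniform in the pair. Convolving (2.3) with $S_\omega$ gives
$$F_\omega(m_p)(t)=\sum_jP_j\big(p,t-\tau_j(p)\big)+\mathcal R_\omega(p,t),\qquad P_j(p,t)=\operatorname{Re}\int_0^\infty e^{i\xi t}b_j(p,\xi)\,d\xi,$$
where $b_j=\omega^{-\nu-1/2}a_j(p,\xi)\widehat W(\xi/\omega)$. Since $\|S_\omega\|_{L^1}\le C$, each derivative of $\mathcal R_\omega$ is bounded uniformly in $\omega$.

The function $\widehat W$ is Schwartz and vanishes at $0$. Hence, for every $q$,
$$|(\xi\partial_\xi)^l\partial_p^\alpha b_j|\le C\,\omega^{-1/2}(\xi/\omega)^{\nu+1}(1+\xi/\omega)^{-q}.$$
Under the Fourier transform, $t^l\partial_t^l$ becomes a polynomial in $\xi\partial_\xi$, and $\omega^{-l}\partial_t^l$ becomes $(i\xi/\omega)^l$. Plancherel's theorem gives
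$$\big\|(\omega^{-1}+|t|)^l\,\partial_t^l\partial_p^\alpha P_j(p,\cdot)\big\|_{L^2(\mathbb R)}\le C_{\alpha,l}.\tag{5.2}$$

To prove (i), note that $\psi_{w(p)}(\tau_j)=\tau_j(p)$. Put $\zeta_j=\psi_{w(p)}(t)-\psi_{w(p)}(\tau_j)$. Then
$$A(p)(t)=\sum_jP_j(p,\zeta_j)+\mathcal R_\omega\big(p,\psi_{w(p)}(t)\big).$$
For small $p$ we have $\partial_t\zeta_j\ge\frac12$ and $|\partial_p^\alpha\zeta_j|\le C|t-\tau_j|\le2C|\zeta_j|$. Each $p$-derivative of $P_j(p,\zeta_j)$ is therefore a finite sum of terms bounded by
$$C|\zeta_j|^l\,\big|(\partial_t^l\partial_p^\alpha P_j)(p,\zeta_j)\big| .$$
These are bounded in $L^2$ by (5.2) and a change of variables.

For (ii), the first condition in (4.2) follows from (5.2), because $\rho(t)\le\omega^{-1}+|t-\tau_j|$ for each $j$. Near $\tau_j$, the terms with $i\ne j$ are bounded, again by (5.2). By dominated convergence,
$$\omega^{-1/2}g(\tau_j+\zeta/\omega)\longrightarrow W_j(\zeta):=\operatorname{Re}\int_0^\infty e^{i\xi\zeta}c_j\xi^\nu\widehat W(\xi)\,d\xi\tag{5.3}$$
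locally uniformly in $\zeta$. The limit is nonzero, because its Fourier transform is nonzero. This gives the second condition in (4.2) for large $M$ and $\omega_0$. ∎

**Theorem 5.1.** *Let $m_0$ be any medium and $\mathcal S$ a finite set of regular pairs. Let $m_p=m_0+\sum_{i=1}^kp_ih_i$ with $h_i\in C_c^\infty(\mathbb R^n)$, and assume that $\|\mathcal I(m_p-m_0)\|>0$ for $p\ne0$. For any $\kappa,\varepsilon>0$ and $\lambda\ge0$, there are $r,\mu,\Lambda,\omega_0>0$ such that the following hold for all $\omega\ge\omega_0$.*

*(i) For exact data, $p\mapsto J_\omega(m_p)$ is $C^3$ on $B_r$, and*
$$\mu I\preceq D_p^2J_\omega(m_p)\preceq\Lambda I\qquad\text{for all }p\in B_r .$$

*(ii) The misfit has a basin with constants $(r,\mu,\Lambda)$. In particular, suppose that each trace carries arbitrary noise of $L^2$ norm at most $\eta\le r\sqrt{\mu/(3\Lambda)}$. Then gradient descent from any point of $B_r$, with step $\mu/(2\Lambda^2)$, obeys (3.7).*

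*Proof.* By Lemma 5.1, Theorem 4.2 applies to each trace. By (5.1), $(Dw(0)p)(\tau_j)=\mathcal I_j(m_p-m_0)$. Summing Theorem 4.2(ii) over the traces gives
$$\sum_{\mathcal S}H(p)\ge c\|\mathcal I(m_p-m_0)\|^2-C\omega^{-2}|p|^2\ge2\mu|p|^2$$
for some $\mu>0$ and all large $\omega$. The uniform bounds on the second and third derivatives then give (i).

For (ii), Young's inequality shows that $\sigma^{5/2}+\eta^{1/2}\sigma^{3/2}\le\epsilon|p|^2+C_\epsilon\eta^2$ for any $\epsilon>0$, once $\sigma$ is small. Theorem 4.2(iii) and (3.4) therefore imply (3.6), and Lemma 3.5 applies. ∎

**Remark 5.1.** In the same setting, the $L^2$ misfit is convex only within $O(1/\omega)$ of the true model. It is uniformly bounded on $B_r$. For a unit vector $p$, the argument for (5.3) shows that its value at $p/\omega$ stays above some $c>0$, since some profile $W_j$ is shifted by a fixed amount. Convexity up to radius $\varrho>1/\omega$ would make its value at $\varrho p$ at least $c\varrho\omega$.

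### 5.2 Infinitely Many Unknowns

Let $K\subset\mathbb R^n$ be compact. Let $\mathcal B$ be a set of smooth functions supported in $K$ that is bounded in every $C^l$ norm. We assume that the ray transform is stable on $\mathcal B$, in the sense that
$$\|h\|_{L^2}\le C_\theta\|\mathcal Ih\|^\theta\qquad\text{for all }h\in\mathcal B\text{ and }0<\theta<1 .\tag{5.4}$$

**Theorem 5.2.** *Assume (5.4), and let the data be exact. For any hyperparameters, there are $r,\omega_0>0$ and constants $C_q$, $q\ge1$, such that*
$$\frac{d}{ds}J_\omega(m_0+sh)\Big|_{s=1}>0$$
*whenever $\omega\ge\omega_0$, $h\in\mathcal B$ and $C_q\,\omega^{-q}\le\|h\|_{L^2}\le r$ for some $q$.*

Suppose that $\mathcal B$ is convex and contains $0$. Then every constrained stationary point in $m_0+\mathcal B$ that lies within the fixed distance $r$ of $m_0$ lies within $O(\omega^{-q})$ of it, for every $q$.

*Proof.* We first make Lemma 5.1(i) uniform in the direction, using the special curve construction of [21]. We claim that there is an integer $l$ with the following property. If $h$ is smooth, supported in $K$, and $\|h\|_{C^l}\le2^{-l^2}$, then the one-parameter family $F_\omega(m_0+ph)$ is $l$-registered by (5.1), for all pairs and all $\omega\ge1$.

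Otherwise choose a counterexample $h_l$ for each $l$. Take $\beta\in C_c^\infty(\frac34,\frac54)$ with $\beta(1)=1$, and put
$$h(\zeta,x)=\sum_l\beta(2^l\zeta)\,h_l(x).$$
For $l\ge i$, the $C^i$ norm of the $l$-th term is $O(2^{il-l^2})$, so the sum is smooth. By Lemma 5.1, the two-parameter family of media $m_0+p\,h(\zeta,\cdot)$ gives $M$-registered traces for some $M$. On the line $\zeta=2^{-l}$, this family is $m_0+ph_l$. Its traces are therefore $l$-registered for $l\ge2M$, a contradiction.

Fix such an $l$. Let $0\ne h\in\mathcal B$ and $a=\|h\|_{C^l}$. Apply Theorem 4.2(i) and (ii) in the direction $2^{-l^2}h/a$, at the parameter $p=2^{l^2}a$, and integrate over $\mathcal S$. For small $a$, Taylor's formula gives
$$\frac{d}{ds}J_\omega(m_0+sh)\Big|_{s=1}\ge c\|\mathcal Ih\|^2-C\omega^{-2}a^2-Ca^3 .\tag{5.5}$$

Sobolev interpolation gives $a\le C_\theta\|h\|_{L^2}^\theta$ on $\mathcal B$ for every $\theta<1$. Thus $a$ is small when $r$ is small. Combined with (5.4), it also gives $\|\mathcal Ih\|\ge c_q\,a^{1+1/q}$ for every $q\ge1$.

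Taking $q=4$, the last term in (5.5) is at most a third of the first when $r$ is small. For general $q$, the same holds for the middle term once $a\ge C_q'\,\omega^{-q}$. Since $a\ge c\|h\|_{L^2}$, the theorem follows. ∎

**Remark 5.2.** Condition (5.4) holds in the standard setting of travel-time tomography. Let $K$ lie inside a domain of diameter less than $1$ on which $m_0\,dx^2$ is simple, and to which exiting rays do not return. Let $\mathcal S$ consist of the boundary pairs whose ray meets $K$, with surface measure. The normal operator $\mathcal N$ of the ray transform is pseudodifferential of order $-1$, and $\|h\|_{L^2}\le C\|\mathcal Nh\|_{H^1}$ [22]. Interpolating between $\|\mathcal Nh\|_{L^2}\le C\|\mathcal Ih\|$ and the higher norms, which are bounded on $\mathcal B$, gives (5.4).

### 5.3 Reflections from a Random Medium

Reflections from fine layering overlap throughout the record. We describe them by the convolutional model with white reflectivity:
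$$F_\omega(p)(t)=\int_Z\omega^{1/2}W\big(\omega(t-\Theta_p(\zeta))\big)\,a_p(\zeta)\,dB(\zeta).\tag{5.6}$$
Here $Z\subset(0,1)$ is a closed interval, $B$ is a Brownian motion, and $\|W\|=1$. The realization of $B$ is held fixed, and $p$ parametrizes the background velocity. The two-way time $\Theta_p$ and the amplitude $a_p$ are smooth in $(p,\zeta)$, with $\Theta_0(\zeta)=\zeta$ and $a_0=1$. These traces are not exact warps of one another, since the wavelet does not stretch with the travel times.

**Theorem 5.3.** *Assume that the derivative of $p\mapsto\Theta_p$ at $0$ is injective. There is $\delta_1$ such that, for each $\delta\ge\delta_1$, there are $r,\mu,\Lambda>0$ with the following property. With probability tending to $1$ as $\omega\to\infty$, the HV misfit for (5.6) with hyperparameters $\delta(\kappa,\lambda,\varepsilon)$ has a basin with constants $(r,\mu,\Lambda)$.*

*Proof.* We verify the hypotheses of Theorem 4.1.

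*Registration and condition (a).* Let $w(p)\in V$ be the extension of $\Theta_p-\mathrm{id}$ from $Z$ with least norm. It is smooth in $p$, independent of $\delta$, and orthogonal to every element of $V$ that vanishes on $Z$. Let $E$ be the range of $Dw(0)$.

The registered trace $A(p)$ is the integral against $dB$ of the kernel
$$\omega^{1/2}W\big(\omega(\psi_{w(p)}(t)-\psi_{w(p)}(\zeta))\big)\,a_p(\zeta).$$
For $p$ in a small ball $B_\varrho$, each $p$-derivative of this kernel is bounded by $C\omega^{1/2}\mathbf 1_{|t-\zeta|\le2/\omega}$. Fix an integer $l>3+k/2$. As an element of $H^l(B_\varrho;L^2)$, the map $A$ is the image of white noise under an operator of Hilbert–Schmidt norm $O(1)$. By Schur's test, the operator norm is $O(\omega^{-1/2})$.

Hence $\|A\|_{H^l}^2$ has mean $O(1)$ and variance $O(1/\omega)$. By Sobolev embedding, with probability tending to $1$, the $C^3$ norm of $A$ is bounded by a constant independent of $\delta$. Since $\|Dw(0)p\|_V^2\ge c\delta|p|^2$, condition (a) holds for large $\delta$. Fix such a $\delta$, and take $\theta,R_1$ from Theorem 4.1.

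*Reduction of condition (b).* Suppose that
$$\|u\|_V\le R,\qquad\|\Pi u\|_V>\theta R .\tag{5.7}$$
Then $\max_Z|u|\ge2\theta_1R$ for some $\theta_1>0$ independent of $u$ and $R$. Otherwise a weak limit of functions $u/R$ would vanish on $Z$ without being orthogonal to $E$.

Since $\|u'\|_\infty\le CR$, we have $|u|\ge\theta_1R$ on an interval $Z'\subset Z$ of length $\ell$, at distance at least $\ell$ from the ends of $Z$. Here $\ell>0$ is also independent of $u$ and $R$. Fix $R\le R_1$ with $R^2<\ell/4$. It suffices to show that, with probability tending to $1$,
$$\|g\circ\psi_u-g\|^2\ge\ell/4\qquad\text{for all }u\text{ satisfying (5.7).}\tag{5.8}$$

*Proof of (5.8).* The process $g=F_\omega(0)$, defined on all of $\mathbb R$, is centered and Gaussian. Its variance is at most $1$, and equals $1$ at points of $Z$ farther than $1/\omega$ from the ends. Its restrictions to sets more than $1/\omega$ apart are independent.

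The processes $g'/\omega$ and $g''/\omega^2$ also have bounded variance and bounded support, and
$$\sup|g'/\omega|^{32}\le32\,\omega\int|g'/\omega|^{31}\,|g''/\omega^2|\,dt .$$
The right side has mean $O(\omega)$. By Markov's inequality, $\|g'\|_\infty\le\omega^{17/16}$ with probability $1-O(1/\omega)$.

Divide the line into blocks of length $h=\omega^{-3/4}$, and keep the blocks $D\subset Z$ at distance at least $\ell$ from the ends. Consider the affine maps $\varphi(t)=\alpha_1t+\alpha_0$ with
$$\alpha_0,\alpha_1\in\omega^{-2}\mathbb Z,\qquad|\alpha_0|\le2,\qquad\tfrac14\le\alpha_1\le2,\qquad\operatorname{dist}(D,\varphi(D))>1/\omega .$$
There are $O(\omega^5)$ pairs $(D,\varphi)$. For each pair, $X=g\circ\varphi-g$ is a Gaussian element of $L^2(D)$. Its covariance operator $\Sigma$ has trace at least $h$. The kernel of $\Sigma$ is bounded by $2$ and vanishes for $|t-t'|>4/\omega$, so $\|\Sigma\|_{\rm HS}^2\le Ch/\omega$.

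We use the inequality [23, Lemma 1]
$$\mathbb P\Big(\|X\|_{L^2(D)}^2\le\operatorname{tr}\Sigma-2\|\Sigma\|_{\rm HS}\sqrt x\Big)\le e^{-x}.$$
It gives $\mathbb P(\|X\|_{L^2(D)}^2\le h/2)\le\exp(-c\,\omega^{1/4})$. With probability tending to $1$, we therefore have $\|X\|_{L^2(D)}^2>h/2$ for all pairs at once.

Now let $u$ satisfy (5.7), and let $D\subset Z'$ be a block. On $D$, the warp $\psi_u$ differs from a tangent line by at most $\|u''\|h^{3/2}=O(\omega^{-9/8})$. Since $|u|\ge\theta_1R$ on $D$, rounding the coefficients of this line gives one of the maps $\varphi$ when $\omega$ is large. The bound on $g'$ yields $|g\circ\psi_u-g\circ\varphi|=O(\omega^{-1/16})$ on $D$. Hence $\|g\circ\psi_u-g\|_{L^2(D)}^2\ge h/3$. Summing over the blocks in $Z'$ gives at least $(\ell-2h)/3\ge\ell/4$, which is (5.8). ∎

## 6 Conclusion

With the HV misfit, the accuracy required of the initial model does not increase with the frequency. The misfit for transmitted waves is strongly convex on a fixed ball, even when several arrivals move independently and change in amplitude. At high frequency this ball contains models whose travel times are wrong by arbitrarily many periods. The same iteration of warps excludes spurious stationary points for identifiable rough waveforms and for dense random reflections.

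The results also bear on two questions raised in [14]. Small noise produces an error at most proportional to its $L^2$ norm, uniformly in frequency. Hyperparameters chosen in proportion to the recorded energy need no retuning as the frequency grows.

The theorems are local in the model. We have not optimized the radius, and our bound on it deteriorates when a receiver approaches a caustic or two arrival times merge. The statements concern the exact HV distance, so a numerical implementation must find a minimizing path. Uniform estimates through crossing arrivals, and a convergence proof for the inner solver of [12], remain open.
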